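# Minimax Regret of Dynamical Linear Bandits with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamical linear bandit, $d$-dimensional actions drive a hidden stable linear system, and the learner observes only a scalar reward. Let $H=1/(1-\rho)$, where $\rho$ is the decay rate of the system. The known bounds on the minimax regret are $\Omega(dH^{1/2}\sqrt T)$ and $\tilde O(dH^{3/2}\sqrt T)$, and the upper bound requires $H$ as an input. We prove that the minimax regret is $\tilde\Theta(dH\sqrt T)$, and we determine the cost of not knowing $H$.

If the noise does not react to the learner, not knowing $H$ costs nothing in the leading term. We give an algorithm whose only input is the action set and whose regret is $O(d\sigma_\infty\sqrt T)$ plus a term polylogarithmic in $T$. Here $\sigma_\infty$ is the long-run standard deviation of the reward noise. The leading term is optimal up to a universal constant for every stable transition matrix and every readout vector.

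If the law of the noise may depend on past actions, full adaptation is impossible. Knowing only a bound $\bar H\ge H$ then costs an additive $\tilde\Theta(\bar H^{3/2})$ in fixed dimension.

## 1 Introduction

The stochastic linear bandit is a basic model of learning with structured actions (Abbasi-Yadkori et al., 2011). It assumes that an action affects only the current reward. In advertising, pricing and drug dosing, however, the effect of an action builds up over time and overlaps with the effects of other actions. Mussi et al. (2023) introduced *dynamical linear bandits* (DLBs) for such problems. Actions enter an unknown linear system whose state is never observed, and the learner competes with the best long-run average reward.

The hidden state also makes prior knowledge important. An action that looks poor may have a benefit that has not yet appeared. Noise is correlated over an unknown time scale, so the accuracy of an average is unknown as well. The usual remedy is to give the learner a bound on the relaxation time $H$. Such a bound is hard to obtain for a system that cannot be observed.

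Given $\bar H\ge H$, the DynLin-UCB algorithm of Mussi et al. (2023) has regret $\tilde O(d\bar H^{3/2}\sqrt T)$. Their lower bound is $\Omega(dH^{1/2}\sqrt T)$. To our knowledge these remain the best bounds, and they leave two problems open. First, they differ by a factor $H$ even when $H$ is known. Second, an overestimate of $H$ multiplies the regret bound, while an underestimate can give almost linear regret in their experiments. We therefore ask: *What is the minimax regret of dynamical linear bandits, and can it be attained without knowing how fast the system forgets?*

**Contribution.** We answer both parts. Our main algorithm places short pulses of the tested actions inside long observation windows, and fills the remaining rounds with its current best action. A coin decides the order of the pulses. By linearity, the coin makes the effect of the entire past symmetric. The disagreement between a few repetitions then serves as a confidence radius, with no model parameter in it.

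We prove four results.

1. With exogenous noise, this algorithm has regret $O(d\sigma_\infty\sqrt T+d^{3/2}M\log^7(2T))$, where $M$ measures the transients of the system. It needs no stability bound, norm bound, noise level, state dimension or horizon (Theorem 5.3).
2. With general martingale noise and a bound $\bar H\ge H$, regret $\tilde O(dH\sqrt T+d^{3/2}\bar H^{3/2})$ is attainable (Theorem 5.5).
3. For every stable transition matrix and readout vector, regret $\Omega(d\sigma_\infty\sqrt T)$ is unavoidable. In the worst case this is $\Omega(dH\sqrt T)$ (Theorem 5.7).
4. With martingale noise, the additive cost $\bar H^{3/2}$ is necessary (Theorem 5.8).

## 2 Related Works

**Bandits with dynamics and memory.** The closest work is Mussi et al. (2023), whose model and benchmark we use. Linear bandits with memory (Clerici et al., 2023) let a finite window of past actions modify the reward of the current one. Ann et al. (2026) study a generalized linear version, and Liu and Jia (2026) obtain near-optimal regret for the linear one. Hwang et al. (2026) treat nonstationary bandits with latent linear dynamics by optimism over blocks, with a memory cutoff.

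**Delayed and mixed observations.** Pike-Burke et al. (2018) study finitely many arms whose rewards arrive late and are summed. Liu et al. (2025) study estimates that are mixed by random gossip. Both run elimination with an error that splits into a sampling term and a faster-decaying transient term. We use the same split, but their confidence radii require a known bound on the transient. Wang et al. (2021) remove knowledge of the delay for finitely many arms, at the price of a delay-dependent additive term. Hadiji and Stoltz (2023) use rare rewards to show that adapting to an unknown range has a cost. Theorem 5.8 also hides a benefit in a rare event, and uses the hidden state to amplify it.

**Tools.** Phased elimination and hypercube lower bounds are standard (Even-Dar et al., 2006; Lattimore and Szepesvári, 2020). Our designs are volumetric spanners (Hazan and Karnin, 2016), obtained by the exchange argument of Madan et al. (2019) and Bhaskara et al. (2023). Lemma A.1 is the classical martingale decomposition of a linear process (Phillips and Solo, 1992). Randomized actions remove confounding in semiparametric bandits (Krishnamurthy et al., 2018). Confidence sets based on symmetry appear in system identification (Csáji et al., 2015) and in the HulC method (Kuchibhotla et al., 2024). Our radius is a dimension-free variant of that idea.

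## 3 Setting and Notations

**General Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\lesssim$ hides a universal constant, and $O_\kappa$ hides a constant depending only on $\kappa$.

**Dynamical Linear Bandit.** The learner knows a nonempty compact set $\mathcal U\subset\mathbb R^d$. In round $t$ it plays $u_t\in\mathcal U$ and observes $y_t$, where

$$
y_t=\langle\omega,x_t\rangle+\langle\theta,u_t\rangle+\eta_t,\qquad x_{t+1}=Ax_t+Bu_t+\epsilon_t .
$$

The state $x_t\in\mathbb R^n$ is hidden. The parameters $A,B,\omega,\theta,x_1$ are fixed and unknown, and $A$ has spectral radius less than one. We consider two assumptions on the noise $\zeta_t=(\eta_t,\epsilon_t)$.

**Assumption 3.1 (Exogenous noise).** The sequence $(\zeta_t)$ is drawn in advance, independently of the learner's randomness. Its terms are centered and uncorrelated, with covariance at most $\sigma^2I$.

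**Assumption 3.2 (Adapted noise).** Given the past, including $u_t$, the vector $\zeta_t$ satisfies $\mathbb E[e^{\langle a,\zeta_t\rangle}\mid\text{past}]\le e^{\sigma^2\|a\|^2/2}$ for all $a$.

Independent Gaussian noise satisfies both. The first assumption allows heavy tails. The second, used by Mussi et al. (2023), allows the law of the noise to react to the actions.

The impulse response is $h_0=\theta$ and $h_s=B^\top(A^\top)^{s-1}\omega$ for $s\ge1$. Put

$$
g=(I-A^\top)^{-1}\omega,\qquad h=\sum_{s\ge0}h_s=\theta+B^\top g .
$$

The steady-state reward of $u$ is $J(u)=\langle h,u\rangle$. Let $J^*=\max_{\mathcal U}J$ and $\Delta(u)=J^*-J(u)$. The regret and the pseudo-regret are

$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T(J^*-y_t),\qquad R_T=\mathbb E\sum_{t=1}^T\Delta(u_t).
$$

With $a_s=\max_{u\in\mathcal U}|\langle h_s,u\rangle|$, define the *long-run noise level* and the *transient size*:

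$$
\sigma_\infty=\sigma\sqrt{1+\|g\|^2},
$$

$$
M=\sum_{s\ge0}(s+1)a_s+\sup_{s\ge0}|\langle g,A^sx_1\rangle|+\sigma\Big(\sum_{s\ge0}\|(A^\top)^sg\|^2\Big)^{1/2}.
$$

Both are finite. Note that $\Delta\le2M$ and $\sum_{s>w}a_s\le M/w$.

**Definition 3.3.** Fix a constant $\kappa\ge1$. For $H\ge1$, the class $\mathcal C(H)$ contains the systems such that:

- $\|A^s\|\le\kappa(1-1/H)^s$ for all $s\ge1$;
- $\|B\|,\|\omega\|,\|\theta\|,\|x_1\|$ and $\max_{\mathcal U}\|u\|$ are at most $\kappa$;
- $\sigma=1$ and $\max_{\mathcal U}\Delta\le1$.

Only the initial state is assumed bounded, since Gaussian noise makes later states unbounded. Summing geometric series gives $\sigma_\infty=O_\kappa(H)$ and $M=O_\kappa(H^2)$ on $\mathcal C(H)$.

## 4 Algorithm: `Pulse Successive Elimination`

Phased elimination begins with short experiments, which can miss a slow benefit. Holding each action for a long time avoids this error but is expensive. *Pulse Successive Elimination* (PSE) separates the time for which an action is played from the time for which its effect is observed. It has three components.

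**Design.** For a compact active set $\mathcal S\subseteq\mathcal U$, a *design* consists of $2d$ pairs $(u_i^+,u_i^-)\in\mathcal S^2$ with the following property. If $D$ is the matrix with rows $\delta_i=u_i^+-u_i^-$, then

$$
\text{for all }u,u'\in\mathcal S,\qquad u-u'=D^\top c\quad\text{for some }\|c\|\le1. \tag{1}
$$

A design always exists (Lemma A.2).

**Trial.** A *trial* takes a design, a base action $\bar u$ and integers $\ell\le w$. It draws one uniform sign $\chi\in\{+1,-1\}$. Then, for $i=1,\dots,2d$, it runs two consecutive windows of $2w$ rounds each.

- The first window plays $u_i^{\chi}$ for $\ell$ rounds and then plays $\bar u$.
- The second window plays $u_i^{-\chi}$ for $\ell$ rounds and then plays $\bar u$.

We call the first $\ell$ rounds of a window its *pulse*. If $Y_i$ and $Y_i'$ are the reward sums of the two windows, the trial returns the vector $Z\in\mathbb R^{2d}$ with

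$$
Z_i=\chi\,(Y_i-Y_i')/\ell .
$$

**Elimination.** Given a vector $Z$ and a radius $r\ge0$, choose $\hat h\in\arg\min_{h'}\|Dh'-Z\|$ and update

$$
\mathcal S\leftarrow\Big\{u\in\mathcal S:\ \max_{u'\in\mathcal S}\langle\hat h,u'-u\rangle\le r\Big\}. \tag{2}
$$

> **Algorithm 1: Pulse Successive Elimination**
>
> **Input:** the action set $\mathcal U$. Choose any base action $\bar u_1\in\mathcal U$.
>
> For epochs $j=1,2,\dots$:
>
> 1. Reset $\mathcal S\leftarrow\mathcal U$.
> 2. For stages $k=j,j-1,\dots,0$:
>    - Set $\ell_k=2^{j-k}$, $w_k=\max\{\ell_k,\lceil2^j/j^5\rceil\}$ and $m_k=4k+2$.
>    - Compute a design for $\mathcal S$.
>    - Run $m_k$ trials with $(\bar u_j,\ell_k,w_k)$, obtaining $Z^{(1)},\dots,Z^{(m_k)}$.
>    - Apply (2) with $Z=Z^{(1)}$ and $r=\max_q\|Z^{(q)}-Z^{(1)}\|$.
> 3. Choose any $\bar u_{j+1}\in\mathcal S$.

The pulse length doubles from stage to stage, while all windows in an epoch have the same length up to a polylogarithmic factor. Early stages use more trials because their mistakes cost more. The start and end times of all windows are deterministic.

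## 5 Regret Analyses

We state the upper bounds first and then the lower bounds. The proofs are in Appendices B and C.

### 5.1 Upper Bound

The first lemma shows that the radius controls all of the error except a bias that is inversely proportional to the *window* length.

**Lemma 5.1.** *Suppose Assumption 3.1 holds. Fix an epoch and a stage $k$, and let $Q_k=\sqrt{2d}\,(2\sigma_\infty\sqrt{w_k}+4M)$. There is a vector $\tau$, determined by the system and the design of the stage, such that:*

1. $\|Z^{(q)}-Dh\|_{L^2}\le Q_k/\ell_k$ *for every trial $q$;*
2. $\|\tau-Dh\|\le4\sqrt{2d}\,M/w_k$;
3. $\mathbb P(\|Z^{(1)}-\tau\|>r)\le16^{-k}$.

Summing over stages gives a bound for one epoch.

**Lemma 5.2.** *Suppose Assumption 3.1 holds, and let $F_j=\sqrt d\,(\sigma_\infty2^{j/2}+Mj^6)$. Epoch $j$ has at least $16d\,2^j$ and at most $O(d\,2^j)$ rounds. Its pseudo-regret is $O(dF_j)$, and $\mathbb E\Delta(\bar u_{j+1})\lesssim2^{-j}F_j$.*

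**Theorem 5.3.** *Under Assumption 3.1, for every stable system and every $T\ge1$, PSE satisfies*

$$
\max\{\mathrm{Reg}_T,R_T\}\lesssim d\,\sigma_\infty\sqrt T+d^{3/2}M\log^7(2T).
$$

Substituting the bounds that follow Definition 3.3 gives the worst-case rate.

**Corollary 5.4.** *Under Assumption 3.1, simultaneously for all $H\ge1$, the regret of PSE on $\mathcal C(H)$ is*

$$
O_\kappa\big(dH\sqrt T+d^{3/2}H^2\log^7(2T)\big).
$$

Adapted noise can react to the sign $\chi$, which breaks the symmetry behind Lemma 5.1. For this case, Appendix C gives a second elimination algorithm with an empirical Bernstein radius.

**Theorem 5.5.** *There is an algorithm with inputs $\mathcal U,T,\kappa,\bar H$ with the following guarantee under Assumption 3.2. For every $H\le\min\{\bar H,\sqrt T\}$ and every system in $\mathcal C(H)$,*

$$
\mathrm{Reg}_T=O_\kappa\big(dH\sqrt T\log(2T)+d^{3/2}\bar H^{3/2}\log^3(2T\bar H)\big).
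$$

**Remark 5.6 (Comparison of Regret Bounds).** Compared with $\tilde O(d\bar H^{3/2}\sqrt T)$, Theorem 5.5 lowers the exponent in the leading term and replaces the input $\bar H$ by the true $H$. Theorem 5.3 removes the input altogether, and its leading term can be much smaller still. For example, take $n=1$, $\omega=1$ and $A=-\rho$. Then $\sigma_\infty\le\sqrt2\,\sigma$ for every $\rho\in[0,1)$, even as $H\to\infty$.

### 5.2 Lower Bound

The first lower bound holds for each choice of $A$ and $\omega$, even if the learner knows them and observes the state.

**Theorem 5.7.** *Fix a stable $A$, a vector $\omega$ and $\sigma>0$. Let $x_1=0$ and $\mathcal U=\{\pm1/\sqrt d\}^d$, and let the $\zeta_t$ be independent $\mathcal N(0,\sigma^2I)$. Suppose $T\ge\max\{d^2\sigma_\infty^2,\ 4\sum_{s\ge0}\|A^s\|\}$. For every policy there are $\theta$ and $B$, with $\|\theta\|,\|B\|\le1$ and $\max_{\mathcal U}\Delta\le1$, such that*

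$$
\mathrm{Reg}_T\ge\tfrac18\,d\,\sigma_\infty\sqrt T .
$$

The second shows that adapted noise can conceal a slow benefit.

**Theorem 5.8.** *Let $\bar H\ge256$ be an integer and let $\mathcal U=\{0,1\}$. There are a noiseless system $P_0\in\mathcal C(1)$ and a system $P_1\in\mathcal C(\bar H)$ satisfying Assumption 3.2 such that, for every policy and every $T$,*

$$
\mathrm{Reg}_T(P_0)\ge\frac{\min\{T,\bar H^{3/2}\}}{2048}\qquad\text{or}\qquad\mathrm{Reg}_T(P_1)\ge\frac T4 .
$$

**Remark 5.9 (Comparison with Upper Bounds).** Take $n=1$, $A=1-1/H$ and $\omega=\sigma=1$ in Theorem 5.7. Then $g=H$, so the minimax regret on $\mathcal C(H)$ is at least $dH\sqrt T/8$ for $T\ge4d^2H^2$. At the start of this range the bound is already linear in $T$.

Corollary 5.4, and Theorem 5.5 with $\bar H=H$, match it up to logarithms throughout the range. The minimax regret is therefore $\tilde\Theta(dH\sqrt T)$ under either noise assumption. With exogenous noise it is $\Theta_\kappa(dH\sqrt T)$ once also $T\ge dH^2\log^{14}(2T)$.

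**Remark 5.10 (Limits of Adaptation).** By Theorem 5.8, a policy with regret below $T/4$ throughout $\mathcal C(\bar H)$ pays $\Omega(\min\{T,\bar H^{3/2}\})$ on a static noiseless problem. So the power of $\bar H$ in Theorem 5.5 is optimal.

It also follows that, with adapted noise, no policy has regret $O(H^a\sqrt T\log^cT)$ for all $H\le\sqrt T$ if $a<3/2$. To see this, take $\bar H=\lceil T^{1/3}\log^{c+1}T\rceil$. For large $T$, such a policy would violate both alternatives.

## 6 Conclusion and Future Work

The minimax regret of a dynamical linear bandit is governed by the long-run standard deviation of its reward noise, which is of order $H$ in the worst case. With exogenous noise, this rate is attainable from the action set alone. With adapted noise, a stability bound is needed, and its cost is additive.

We have not determined the optimal dependence of the additive terms on $d$ and $\log T$. Our results are statistical, and we have not optimized constants or the computation of designs. Gap-dependent guarantees without a stability bound are a further direction.

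## A Auxiliary results

**Lemma A.1.** *Let $V_t=\langle g,x_t\rangle$ and $\xi_t=\eta_t+\langle g,\epsilon_t\rangle$. Then*

$$
y_t=J(u_t)+\xi_t+V_t-V_{t+1}. \tag{3}
$$

*Under either noise assumption and any policy, the $\xi_t$ are centered and uncorrelated with variance at most $\sigma_\infty^2$, and $\|V_t\|_{L^2}\le M$ for every fixed $t$. In particular, $|\mathrm{Reg}_T-R_T|\le2M$.*

*Proof.* Since $g-A^\top g=\omega$,

$$
V_t-V_{t+1}=\langle\omega,x_t\rangle-\langle B^\top g,u_t\rangle-\langle g,\epsilon_t\rangle,
$$

which gives (3). Under both assumptions the $\zeta_t$ are centered and uncorrelated with covariance at most $\sigma^2I$. This proves the claim about $\xi_t$.

Using $B^\top(A^\top)^{s-1}g=\sum_{s'\ge s}h_{s'}$, we have

$$
V_t=\langle g,A^{t-1}x_1\rangle+\sum_{s=1}^{t-1}\sum_{s'\ge s}\langle h_{s'},u_{t-s}\rangle+\sum_{s=1}^{t-1}\langle(A^\top)^{s-1}g,\epsilon_{t-s}\rangle .
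$$

The middle term has absolute value at most $\sum_s sa_s$ on every path. The other two terms are bounded in $L^2$ by the remaining terms of $M$. Finally, summing (3) gives $\mathrm{Reg}_T=R_T+\mathbb E[V_{T+1}-V_1]$. ∎

The next lemma is known (Madan et al., 2019; Bhaskara et al., 2023). We include its short proof.

**Lemma A.2.** *Every nonempty compact $\mathcal S\subset\mathbb R^d$ has a design.*

*Proof.* Work in the span of $\mathcal S-\mathcal S$, of dimension $d'\le d$. The case $d'=0$ is trivial. Otherwise choose $\delta_1,\dots,\delta_{2d}\in\mathcal S-\mathcal S$, with repetition allowed, to maximize the determinant of $G=\sum_i\delta_i\delta_i^\top$.

Let $z\in\mathcal S-\mathcal S$ and $l=z^\top G^{-1}z$. Replacing $\delta_i$ by $z$ multiplies the determinant by

$$
(1-\delta_i^\top G^{-1}\delta_i)(1+l)+(\delta_i^\top G^{-1}z)^2,
$$

which is at most one by maximality. Summing over $i$ gives $(2d-d')(1+l)+l\le2d$, so $l\le1$. The vector $c=DG^{-1}z$ satisfies $D^\top c=z$ and $\|c\|^2=l$. ∎

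**Lemma A.3.** *Let $\mathcal S'$ be the result of (2), and let $e=\|Z-Dh\|$. Then*

$$
\max_{\mathcal S'}\Delta\le\min_{\mathcal S}\Delta+r+e,\qquad
\min_{\mathcal S'}\Delta\le\min_{\mathcal S}\Delta+(e-r)_+ .
$$

*Proof.* The vector $D\hat h$ is the projection of $Z$ onto the range of $D$, so $\|D(\hat h-h)\|\le e$. By (1), $|\langle\hat h-h,u-u'\rangle|\le e$ for all $u,u'\in\mathcal S$.

Let $u^\circ$ minimize $\Delta$ on $\mathcal S$. Every $u\in\mathcal S'$ has $\langle\hat h,u^\circ-u\rangle\le r$, which gives the first bound.

The second bound is immediate if $u^\circ\in\mathcal S'$. Otherwise, a maximizer $\hat u$ of $\langle\hat h,\cdot\rangle$ on $\mathcal S$ belongs to $\mathcal S'$ and has $\langle\hat h,\hat u-u^\circ\rangle>r$. Hence $\Delta(\hat u)<\Delta(u^\circ)+e-r$. ∎

## B Omitted details in Section 5

### Proof of Lemma 5.1

We drop the stage index from $\ell$, $w$ and $m$.

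**Part 1.** Sum (3) over the two windows of pair $i$. The steady-state rewards of the base action cancel, and those of the pulses contribute $\chi\ell\langle h,\delta_i\rangle$. If $t$ is the first round of the pair, then

$$
Y_i-Y_i'-\chi\ell\langle h,\delta_i\rangle=\sum_{s=0}^{2w-1}(\xi_{t+s}-\xi_{t+2w+s})+V_t-2V_{t+2w}+V_{t+4w}.
$$

Since $t$ is deterministic, Lemma A.1 bounds the $L^2$ norm of the right side by $2\sigma_\infty\sqrt w+4M$. Divide by $\ell$ and sum the squares over the $2d$ coordinates.

**Part 2.** Within a trial, write the action as $u_t=u_t^0+\chi p_t$. During the pulses of pair $i$, set $u_t^0=(u_i^++u_i^-)/2$, with $p_t=\delta_i/2$ in the first pulse and $p_t=-\delta_i/2$ in the second. In the other rounds, set $u_t^0=\bar u_j$ and $p_t=0$. Also set $p_t=0$ before the trial.

By linearity,

$$
y_t=y_t^0+\chi\sum_{s\ge0}\langle h_s,p_{t-s}\rangle,
$$

where $y_t^0$ is a function of the noise sequence and of the signs of earlier trials. Therefore trial $q$ returns

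$$
Z^{(q)}=\tau+\chi_qN^{(q)}, \tag{4}
$$

where $N^{(q)}$ is also a function of the noise and the earlier signs. Writing $I_i,I_i'$ for the two windows of pair $i$,

$$
\tau_i=\frac1\ell\Big(\sum_{t\in I_i}-\sum_{t\in I_i'}\Big)\sum_{s\ge0}\langle h_s,p_{t-s}\rangle .
$$

The vector $\tau$ is the same for all trials of the stage.

Because $\ell\le w$, a pulse shifted by a lag $s\le w$ stays inside its own window. These lags contribute exactly $\sum_{s\le w}\langle h_s,\delta_i\rangle$ to $\tau_i$. This differs from $\langle h,\delta_i\rangle$ by at most $2\sum_{s>w}a_s$.

Now fix a lag $s>w$. Any $2w$ consecutive rounds contain at most $\ell$ pulse rounds of the trial, and $|\langle h_s,p_t\rangle|\le a_s$. So this lag contributes at most $2a_s$ in absolute value. Altogether,

$$
|\tau_i-\langle h,\delta_i\rangle|\le4\sum_{s>w}a_s\le4M/w .
$$

**Part 3.** Put $E_q=Z^{(q)}-\tau$. For $q\ge2$, condition on the whole noise sequence and on all signs drawn before trial $q$. This fixes $E_1$ and $N^{(q)}$. By Assumption 3.1, $\chi_q$ is still uniform. By (4), $\langle E_q,E_1\rangle\le0$ with conditional probability at least $1/2$. When this happens,

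$$
r^2\ge\|E_q-E_1\|^2\ge\|E_1\|^2 .
$$

The probability that it happens for no $q$ is at most $2^{-(m-1)}\le16^{-k}$. ∎

### Proof of Lemma 5.2

Let $W=2^j$. We have $w_k\le W2^{-k}+Wj^{-5}+1$ and $j^5\lesssim W$. Hence

$$
\sum_{k=0}^jm_kw_k\lesssim W,\qquad
\sum_{k=0}^jm_k^{3/2}\sqrt{w_k}\lesssim\sqrt W,\qquad
\sum_{k=0}^jm_k^{3/2}\lesssim j^{5/2}. \tag{5}
$$

Stage $k$ lasts $8dm_kw_k$ rounds, and stage $0$ lasts $16dW$ rounds. This proves the claims about the length of the epoch.

**The best surviving action.** Let $\mu$ be the smallest gap in the final active set. The smallest gap starts at zero and never decreases within the epoch.

Let $e_k$ and $r_k$ be the error and the radius at stage $k$, and let $\mathcal B_k$ be the event in part 3 of Lemma 5.1. By part 2,

$$
(e_k-r_k)_+\le4\sqrt{2d}\,M/w_k+e_k\mathbb 1\{\mathcal B_k\}.
$$

Parts 1 and 3 and the Cauchy–Schwarz inequality give

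$$
\mathbb E[e_k\mathbb 1\{\mathcal B_k\}]\le4^{-k}Q_k/\ell_k\le2^{-k}Q_0/W .
$$

Using Lemma A.3 and $w_k\ge Wj^{-5}$, we obtain

$$
\mathbb E\mu\le\frac{4\sqrt{2d}\,M(j+1)j^5+2Q_0}{W}\lesssim\frac{F_j}{W}. \tag{6}
$$

**The worst surviving action.** Let $\Gamma_k$ be the largest gap left after stage $k$. Since $r_k\le2\max_q\|Z^{(q)}-Dh\|$, part 1 gives $\mathbb Er_k\le2\sqrt{m_k}\,Q_k/\ell_k$. By Lemma A.3,

$$
\mathbb E\Gamma_k\le\mathbb E\mu+3\sqrt{m_k}\,Q_k/\ell_k . \tag{7}
$$

Taking $k=0$ proves $\mathbb E\Delta(\bar u_{j+1})\lesssim F_j/W$.

**Regret of the pulses.** Stage $j$ has $4dm_j$ pulse rounds, which cost $O(djM)$. A stage $k<j$ has $4dm_k\ell_k$ pulse rounds, each with gap at most $\Gamma_{k+1}$. Since $\ell_k=2\ell_{k+1}$, inequality (7) bounds their expected cost by

$$
4dm_k\ell_k\,\mathbb E\mu+24\,d\,m_{k+1}^{3/2}Q_{k+1}.
$$

By (5) and (6), the sum over all stages is $O(dF_j)$.

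**Regret of the base action.** The base action is played in $O(dW)$ rounds. For $j\ge2$, its expected gap is $O(F_{j-1}/W)$ by the bound already proved. For $j=1$, its gap is at most $2M$. In both cases the cost is $O(dF_j)$. ∎

### Proof of Theorem 5.3

If round $T$ lies in the first epoch, then $T\lesssim d$ and $R_T\lesssim dM$. Otherwise it lies in an epoch $j^*\ge2$ with $16d\,2^{j^*-1}\le T$. Gaps are nonnegative, so Lemma 5.2 gives

$$
R_T\lesssim\sum_{j\le j^*}d^{3/2}\big(\sigma_\infty2^{j/2}+Mj^6\big)\lesssim d\sigma_\infty\sqrt T+d^{3/2}M\log^7(2T).
$$

Lemma A.1 transfers this bound to $\mathrm{Reg}_T$. ∎

### Proof of Theorem 5.7

Let $G=1+\|g\|^2$ and $\gamma=d\sigma_\infty/(2\sqrt T)\le1/2$. For $\alpha\in\{\pm1\}^d$, define

$$
h^\alpha=\gamma\alpha/\sqrt d,\qquad\theta=h^\alpha/G,\qquad B=g(h^\alpha)^\top/G .
$$

Then $\theta+B^\top g=h^\alpha$ and $\|\theta\|,\|B\|\le\gamma$. The gap of $u$ is $2\gamma/d$ times the number of coordinates in which its sign differs from $\alpha$. In particular, all gaps are at most one.

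Reveal the state to the learner. Given the past and $u_t$, the pair $(y_t,x_{t+1})$ is Gaussian with covariance $\sigma^2I$. Its mean depends on $\alpha$ only through the vector $(1,g)\langle h^\alpha,u_t\rangle/G$.

If $\alpha$ and $\alpha'$ differ in one coordinate, the chain rule shows that the Kullback–Leibler divergence between the two histories is

$$
T\cdot\frac{(2\gamma/d)^2}{2\sigma^2G}=\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniform $\alpha$, each coordinate of each action has the wrong sign with probability at least $1/4$. Some $\alpha$ therefore has $R_T\ge\gamma T/2$.

Finally, $V_1=0$ and

$$
|\mathbb EV_{T+1}|\le\frac\gamma G\sum_{s\ge0}|g^\top A^sg|\le\gamma\sum_{s\ge0}\|A^s\|\le\frac{\gamma T}4 .
$$

Hence $\mathrm{Reg}_T=R_T+\mathbb EV_{T+1}\ge\gamma T/4=d\sigma_\infty\sqrt T/8$. ∎

### Proof of Theorem 5.8

In $P_1$, the benefit of action $1$ travels through unobserved coordinates of the state. Centered noise usually erases it before it reaches the reward.

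**The two systems.** System $P_0$ has $y_t=-u_t/2$. If $N$ is the number of times action $1$ is played there, then $\mathrm{Reg}_T(P_0)=\mathbb EN/2$.

For $P_1$, put $L=\bar H$ and $\rho=1-1/L$. Let $\Pi$ be the cyclic shift $i\mapsto i+1$ on the coordinates of $\mathbb R^{4L}$. Take $x_1=0$, $\theta=-1/2$, $\eta_t=0$ and

$$
A=\rho\Pi,\qquad B=\frac{\beta}{\sqrt L}\mathbf 1_{\{1,\dots,L\}},\qquad\omega=\frac1{\sqrt L}\mathbf 1_{\{3L+1,\dots,4L\}} .
$$

Each of the $L^2$ pairs of an input coordinate and a readout coordinate contributes at least $\beta\rho^{4L}/L$ to $\sum_{s\ge0}\omega^\top A^sB$. Since $\rho^L\ge1/4$, we can choose $\beta\le256/L\le1$ so that this sum equals one. Then $h=1/2$, and action $1$ is optimal.

**The noise.** Divide time into blocks of $L$ rounds. At time $qL+1$, the actions of block $q$ contribute to the state the *packet*

$$
p_q=\sum_{t=(q-1)L+1}^{qL}A^{qL-t}Bu_t .
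$$

It is supported on coordinates $1,\dots,2L-1$. Also $\|p_q\|\le\beta N_q$, where $N_q$ counts the plays of action $1$ in block $q$.

The noise is zero in block $1$, and it is zero in block $q+1$ if $p_q=0$. Otherwise, define a martingale starting at $S_0=\|p_q\|$. Its first step rounds $S_0$ to a neighboring integer without bias. It then moves as a simple random walk absorbed at zero. For $i=1,\dots,L$, set

$$
\epsilon_{qL+i}=(S_i-S_{i-1})\,A^ip_q/\|p_q\| .
$$

This is a predictable vector of norm at most one, times a conditionally centered scalar in $[-1,1]$. Assumption 3.2 holds with $\sigma=1$ by Hoeffding's lemma.

After $i$ steps, the packet and its noise together equal $S_iA^ip_q/\|p_q\|$. For $i\le L$ this vector is supported on coordinates at most $3L-1$, so it is orthogonal to $\omega$. If $S_L=0$, the packet has vanished without affecting any reward.

**Probability that a packet survives.** Let $X$ be the displacement of a free simple random walk after $L-1$ steps. By reflection, a walk started at an integer $a\ge0$ avoids zero for $L-1$ steps with probability $\mathbb P(-a<X\le a)$. This interval contains $a$ values of the correct parity, each of probability at most $1/\sqrt L$. Since $\mathbb ES_1=S_0$,

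$$
\mathbb P(S_L\ne0\mid p_q)\le\|p_q\|/\sqrt L\le256\,N_q/L^{3/2}.
$$

**Coupling.** Run the policy on both systems with the same random seed. Given the seed, its actions on $P_0$ are deterministic. The two runs agree until some packet survives. By a union bound, they differ before time $T$ with probability at most

$$
256\,\mathbb EN/L^{3/2}=512\,\mathrm{Reg}_T(P_0)/L^{3/2}.
$$

Suppose the first alternative of the theorem fails. Then this probability is at most $1/4$, and $\mathbb EN\le T/4$. So on $P_1$ we have $\mathbb E\sum_tu_t\le T/2$.

On $P_1$, the noise is centered, and the coefficients $h_s$ for $s\ge1$ are nonnegative and sum to one. Hence $\mathbb E\sum_ty_t\le\frac12\mathbb E\sum_tu_t\le T/4$. Since $J^*=1/2$, we conclude that $\mathrm{Reg}_T(P_1)\ge T/4$. ∎

## C Adapted noise with a stability bound

This appendix proves Theorem 5.5. The radius is of empirical Bernstein type (Audibert et al., 2009), so the loose bound $\bar H$ enters only its lower-order term.

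**Algorithm.** Set

$$
\Lambda=3\log(2T),\qquad b=\lceil3\bar H\log(2T\bar H)\rceil,\qquad\bar K=2\kappa^2\bar H\sqrt b,\qquad\lambda_0=\frac1{8\bar K\sqrt\Lambda}.
$$

Let $\mathcal L=\{2^{-i}\lambda_0:0\le i\le\lceil\log_2T\rceil\}$.

A *sample* of $u$ is obtained by playing $u$ for $2b$ rounds and summing the last $b$ rewards. For a group of $N$ consecutive samples $Y_1,\dots,Y_N$ of $u$, with mean $\bar Y$, define

$$
\hat J(u)=\frac{\bar Y}b,\qquad
Q=\sum_{i=1}^N(Y_i-\bar Y)^2,\qquad
c(u)=\frac4{Nb}\min_{\lambda\in\mathcal L}\Big(\lambda Q+\frac\Lambda\lambda\Big).
$$

Start with $\mathcal S=\mathcal U$ and run phases with $N=1,2,4,\dots$. In each phase, compute a design and collect one group for each of its $4d$ actions. Then apply (2) with

$$
Z_i=\hat J(u_i^+)-\hat J(u_i^-),\qquad r^2=\sum_{i=1}^{2d}\big(c(u_i^+)+c(u_i^-)\big)^2 .
$$

**Lemma C.1.** *In the setting of Theorem 5.5, let $K=2\kappa^2H\sqrt b$. With probability $1-O_\kappa(1/T)$, every group completed by time $T$ satisfies*

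$$
|\hat J(u)-J(u)|\le c(u)\lesssim\frac{\Lambda K\sqrt N+\Lambda^{3/2}\bar K}{Nb}.
$$

*Proof.* Consider a sample starting at round $t$, which is deterministic. Unrolling the dynamics gives $X:=Y-bJ(u)=\beta+X'$, where

$$
\beta=\big\langle f,\ x_t-(I-A)^{-1}Bu\big\rangle,\qquad f=\sum_{s=b}^{2b-1}(A^\top)^s\omega .
$$

The term $X'$ is linear in the $2b$ noise vectors of the sample. Its coefficient vectors are deterministic, with norm at most $\sqrt2\kappa^2H$. So, given the past, $X'$ is centered and sub-Gaussian with variance proxy $K^2$.

We have $\|f\|\le\kappa^2He^{-b/H}$. Expanding $x_t$ into its initial, input and noise parts gives

$$
\mathbb E|\beta|=O_\kappa(H\|f\|)=O_\kappa(T^{-3}).
$$

There are at most $T$ samples. By Markov's inequality and the sub-Gaussian tail bound, with probability $1-O_\kappa(1/T)$,

$$
\sum_{\text{samples}}|\beta|\le1\qquad\text{and}\qquad|X|\le K\sqrt{2\Lambda}+1\le2K\sqrt\Lambda\ \text{ for every sample}. \tag{8}
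$$

Next, $e^{z-z^2}\le1+z$ for $z\ge-1/2$ (Cesa-Bianchi et al., 2007). It follows that for all real $z$,

$$
e^{z-z^2}\le1+z+|z|\,\mathbb 1\{|z|>1/2\}.
$$

Take $z=\pm\lambda X'$ with $\lambda\in\mathcal L$. Conditionally on the past, $z$ is centered, $\mathbb Ez^2\le1/(64\Lambda)$ and $\mathbb P(|z|>1/2)\le2e^{-8\Lambda}$. By Cauchy–Schwarz, the conditional expectation of $e^{z-z^2}$ is at most $1+1/T$. The product over a group therefore has expectation at most $e$.

Apply Markov's inequality, with a union bound over groups, signs and $\lambda$. With probability $1-O(1/T)$, every group and every $\lambda\in\mathcal L$ satisfy

$$
\Big|\sum_iX_i'\Big|\le\lambda\sum_i(X_i')^2+\Lambda/\lambda .
$$

Let $\bar X$ be the mean of the $X_i$ in the group. Combining the last display with (8),

$$
N|\bar X|\le2\lambda\sum_iX_i^2+\frac{2\Lambda}\lambda=2\lambda Q+2\lambda N\bar X^2+\frac{2\Lambda}\lambda .
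$$

By (8), $\lambda|\bar X|\le1/4$, so the middle term is at most $N|\bar X|/2$. Thus $N|\bar X|\le4(\lambda Q+\Lambda/\lambda)$, which is the first inequality of the lemma.

For the second inequality, (8) gives $Q\le4NK^2\Lambda$. The grid $\mathcal L$ contains a point in $[\lambda^*/2,\lambda^*]$, where $\lambda^*=\min\{\lambda_0,1/(K\sqrt N)\}$. Substituting this point into the definition of $c(u)$ proves the bound. ∎

### Proof of Theorem 5.5

Work on the event of Lemma C.1. In each completed phase, $\|Z-Dh\|\le r$. By Lemma A.3, an optimal action always survives, and every surviving action has gap at most $2r$.

The phase that follows the one with group size $N$ has $16dNb$ rounds. Its pseudo-regret is therefore at most

$$
32\,dNb\,r\lesssim d^{3/2}\big(\Lambda K\sqrt N+\Lambda^{3/2}\bar K\big).
$$

Completed phases satisfy $8dNb\le T$, and there are $O(\Lambda)$ of them. The first phase costs at most $8db$, and the failure event contributes $O_\kappa(1)$ in expectation. Summing,

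$$
R_T=O_\kappa\big(db+\Lambda\,dH\sqrt T+d^{3/2}\Lambda^{5/2}\bar H\sqrt b\big).
$$

Substituting the values of $b$ and $\Lambda$ gives the stated bound for $R_T$. Finally, Lemma A.1 gives $|\mathrm{Reg}_T-R_T|=O_\kappa(H^2)$, which is $O_\kappa(H\sqrt T)$ because $H\le\sqrt T$. ∎
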